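# Storability and approximability in lot-sizing for industrial symbiosis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an industrial symbiosis, the by-product of one production unit replaces a raw material of another. For two units, the resulting lot-sizing problem is NP-hard whether or not the by-product can be stored. We show that storability decides whether larger or uncertain symbioses can be planned with a guarantee. We keep the cost assumptions of Suzanne et al. (2021) and study parks in which each link is a copy of their supplier–receiver pair, with data given on a scenario tree.

For unstorable by-products, we give a fully polynomial approximation scheme for any fixed number of units, and a polynomial approximation scheme for tree-shaped parks of bounded degree. For storable by-products and time-dependent costs, no polynomial algorithm has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. No polynomial algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$ on inputs of length $N$, for any fixed $\varepsilon>0$, unless NP has quasi-polynomial algorithms. Both statements hold for deterministic tree-shaped parks with 16 periods, and for five units under uncertainty. The hard instances use exponentially large numbers. The proof shows that minimizing the number of violated linear equations over the reals has the same hardness at treewidth three.

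*Keywords:* Production planning, Lot-sizing, By-product, Industrial symbiosis, Approximation, Scenario tree

## 1. Introduction

A by-product is generated when its supplier produces, and it is needed when its receiver produces. Making good use of it therefore requires coordinated lot sizes. Suzanne et al. (2021) introduced this problem for one supplier and one receiver under the name ULS-IS. They proved it NP-hard with and without by-product storage, and they obtained small empirical gaps in both cases with a Lagrangian heuristic.

Industrial parks have more than two units, and their data are uncertain. Two questions follow: **(i)** can such a park still be planned efficiently with a performance guarantee, and **(ii)** does the storability of the by-products matter?

The most favorable cases have a tree structure. Either the exchanges form a tree and the horizon is short, or a few units face a scenario tree. In both cases, a fixed number of quantities connects each subtree to the rest of the problem. One might expect dynamic programming and rounding to give an approximation scheme.

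This paper shows that the expectation is correct without storage and fails with it. Under the cost assumptions of Suzanne et al. (2021), it contributes by:

- Ruling out every constant ratio for storable by-products with time-dependent costs, under a standard complexity assumption (Theorem 1). This holds for deterministic trees of degree three with 16 periods, and for five units on a scenario tree.
- Giving approximation schemes for unstorable by-products, for a fixed number of units and for trees of bounded degree (Theorem 2).
- Proving that minimizing the number of violated real linear equations remains hard to approximate at treewidth three (Proposition 2 and Remark 2).

Section 2 discusses earlier work. Section 3 presents the model and the two theorems, which are proved in Sections 4 and 5. Section 6 draws consequences for collaboration policies, and Section 7 concludes.

## 2. Literature review

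### 2.1. Lot-sizing with by-products and approximation schemes

Suzanne et al. (2020) studied a single unit with a by-product of limited storability. Daquin et al. (2019) and Suzanne et al. (2021, 2024) considered collaboration with a receiver. The hardness proof for ULS-IS starts from single-item capacitated lot-sizing (Florian et al., 1980). That problem has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001), so the proof gives no obstacle to approximation.

Single-item models also have many exact algorithms. Mehiri et al. (2026) explain several of them through grids of cumulative production, and Guan and Miller (2008) solve the uncapacitated problem on a scenario tree in polynomial time. With two coupled inventories, Arulselvan et al. (2021) exclude a fully polynomial scheme for lot-sizing with remanufacturing. We know of no published approximation guarantee or constant-factor hardness for the symbiosis models studied here.

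Our algorithms use two standard ideas: a grid anchored at cumulative demands, and the shifting technique of Baker (1994).

### 2.2. Optimization on trees and inconsistent linear systems

Tree structure usually helps in mixed-integer optimization. Fixed-charge transportation on trees is solvable in pseudo-polynomial time (Angulo and Van Vyve, 2017). Problems of bounded treewidth have small approximate linear formulations when slight constraint violations are tolerated (Bienstock and Muñoz, 2018). Our lower bound shows how much can be lost when exact feasibility is required.

Without a treewidth bound, minimizing the number of violated linear equations is very hard to approximate (Arora et al., 1997; Amaldi and Kann, 1998). We borrow the product construction of Arora et al. (1997), and the encoding of truth assignments by residues from Stockmeyer and Meyer (1973).

We also repeatedly split an object into two halves and pass on linear combinations of them. This idea comes from proof systems (Ben-Sasson et al., 2018). The closest antecedent we know is Bünz et al. (2020), who apply it to integer encodings of polynomials. Here it becomes a robust divisibility test built from real linear equations of constant treewidth.

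## 3. Problem statement

A *park* is a bipartite graph of suppliers and receivers, both called units. Each unit makes one main product. Each link $e=(i,j)$ is a copy of the ULS-IS pair:

- One unit produced by supplier $i$ generates one unit of by-product $e$. It is sent to $j$, disposed of, or kept in a tank of capacity $B_e$.
- One unit produced by receiver $j$ needs one unit of material $e$. It is received from $i$ or purchased.

A unit with several links thus has several by-products or several raw materials. Let $\Delta\ge1$ bound the number of links per unit. The by-products are *unstorable* if all $B_e=0$.

The data are given on an explicit scenario tree with $T$ periods. Node $n$ has parent $a(n)$ and probability $\pi_n>0$. The deterministic problem is the case of a path.

Table 1: Notation at node $n$

| Quantity | Variable | Cost |
|---|---|---|
| Setup, production and stock of unit $i$ | $Y^i_n,\ X^i_n,\ I^i_n$ | $f^i_n,\ p^i_n,\ h^i_n$ |
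| Exchange and tank stock on link $e$ | $W^e_n,\ J^e_n$ | $b^e_n=b^{1e}_n+b^{2e}_n,\ \hat h^e_n$ |
| Disposal and purchase on link $e$ | $L^e_n,\ Z^e_n$ | $g^e_n,\ q^e_n$ |

Demands $d^i_n$ and capacities are nonnegative integers, and costs are nonnegative rationals. Numbers are written in binary, and $N$ is the input length. Logarithms are to base 2.

We impose the assumptions of Suzanne et al. (2021) on every link $e=(i,j)$:

(A.1) Tanks are empty at the end of each scenario.

(A.2) $b^{1e}_n\le g^e_n$ at every node.

(A.3) $b^{2e}_n\le q^e_n$ at every node.

(A.4) $q^e_n\le p^i_n+b^e_n$ at every node.

(A.5) $g^e_n\le p^j_n+b^e_n$ at every node.

(A.6) $\sum_n\hat h^e_n\le\sum_n(g^e_n-b^{1e}_n)$ along each scenario.

### 3.1. Formulation

Initial stocks are zero. The problem is to minimize

$$\sum_n\pi_n\Big[\sum_i\big(f^i_nY^i_n+p^i_nX^i_n+h^i_nI^i_n\big)+\sum_e\big(b^e_nW^e_n+\hat h^e_nJ^e_n+g^e_nL^e_n+q^e_nZ^e_n\big)\Big]$$

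subject to (A.1) and, at every node $n$,

$$
\begin{aligned}
&I^i_{a(n)}+X^i_n-I^i_n=d^i_n &&\text{for each unit } i,\\
&Y^i_n\in\{0,1\},\quad X^i_n=0\text{ if }Y^i_n=0 &&\text{for each unit } i,\\
&J^e_{a(n)}+X^i_n=W^e_n+L^e_n+J^e_n,\quad J^e_n\le B_e &&\text{for each link } e=(i,j),\\
&W^e_n+Z^e_n=X^j_n &&\text{for each link } e=(i,j).
\end{aligned}
$$

All quantities are nonnegative reals, and OPT denotes the optimal value. One link and one scenario give ULS-IS, with the big-$M$ constraints replaced by the logical setup condition.

**Remark 1.** For fixed setups, the problem is a linear program with an optimal vertex. By Cramer's rule, we can compute a polynomially bounded integer $Q$, independent of the costs, with the following property. In some optimal plan, all quantities are at most $2^Q$ and have a common denominator at most $2^Q$.

### 3.2. Main results

**Theorem 1 (storable by-products).** *Consider instances satisfying (A.1)–(A.6), with node-dependent costs, in either of the following classes:*

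*(a) deterministic instances with $T=16$ whose park is a tree with $\Delta=3$;*

*(b) scenario-tree instances with four suppliers and one receiver.*

*For each class:*

*(i) no polynomial algorithm has a constant approximation ratio, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$;*

*(ii) for each fixed $\varepsilon\in(0,1)$, no polynomial algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

*Both statements already hold for estimating OPT.*

**Theorem 2 (unstorable by-products).** *Suppose that all $B_e=0$ and that (A.4)–(A.5) hold. For any scenario tree and any $\varepsilon\in(0,1]$, a feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed:*

*(i) in time $(N/\varepsilon)^{O(k)}$ if the park has $k$ units;*

*(ii) in polynomial time for fixed $\Delta$ and $\varepsilon$ if the park is a tree, with any number of units.*

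## 4. Complexity analysis for storable by-products

A direct reduction from Subset Sum gives only a small gap, because one extra setup can absorb a numerical mismatch. We need a construction in which a single mismatch is visible almost everywhere. We first build it from linear equations and then translate it into production plans.

A *system* $\mathcal S$ consists of:

- real variables, among which are an *input* $\lambda$ and a set of *outputs*;
- equations $u+v=w$, each on three distinct variables, which have a solution with $\lambda=1$;
- a tree of *bags*, each containing at most four variables.

The variables of each equation must lie in a common bag. The bags containing any given variable must form a nonempty subtree.

Let $\operatorname{val}(\mathcal S)$ be the least number of nonzero outputs in a solution with $\lambda=1$. Since the equations are homogeneous, any other nonzero value of $\lambda$ gives the same minimum.

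### 4.1. A robust divisibility test

Set

$$K=252,\qquad R_\ell=K\ell^2\quad(\ell\ge1),\qquad A_\ell=2^{2^\ell}\,(96K\,4^\ell)^2\quad(\ell\ge0).$$

Since $\ell^2\le4^\ell$, we have

$$6R_\ell\sqrt{A_\ell}\le576K^2\,16^\ell\,2^{2^{\ell-1}}=A_{\ell-1}\qquad(\ell\ge1).\tag{1}$$

We define a *test of height $\ell$ on a variable $s$* recursively. For $\ell=0$, it has no equations, and $s$ is its only *leaf*.

For $\ell\ge1$, let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. Let $\mu$ be the first index with $F_\mu\ge\sqrt{A_\ell}$, so that $F_\mu\le2\sqrt{A_\ell}$. Introduce new variables $z_0,\dots,z_{\mu-1}$ and $s_1,\dots,s_{R_\ell}$. Writing $z_\mu=s$ and $s_0=z_0$, impose

$$z_{j-1}+z_j=z_{j+1}\quad(1\le j<\mu),\qquad s_{r-1}+z_1=s_r\quad(1\le r\le R_\ell).$$

The solutions of these equations are parametrized by $(z_0,z_1)$, and they satisfy

$$s=F_{\mu-1}z_0+F_\mu z_1,\qquad s_r=z_0+rz_1.\tag{2}$$

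Now attach a separate test of height $\ell-1$ to each of $s_1,\dots,s_{R_\ell}$. The leaves of these tests are the leaves of the whole test.

The triples of variables in the displayed equations form a path of bags:

$$\{z_\mu,z_{\mu-1},z_{\mu-2}\},\ \dots,\ \{z_2,z_1,z_0\},\ \{z_1,s_0,s_1\},\ \dots,\ \{z_1,s_{R_\ell-1},s_{R_\ell}\}.$$

The first bag of the test on $s_r$, if there is one, is joined to a bag containing $s_r$. Every real value of $s$ extends to a solution of the test: take $z_0=0$ and $z_1=s/F_\mu$, and recurse.

**Proposition 1.** *Consider a test of height $H\ge1$ on $s$ and a positive integer $P$. Let $\Lambda$ be the ring of rationals whose reduced denominators have no prime factor larger than $R_H$.*

*(i) If $s/P$ is an integer of absolute value at most $A_H$, then $s$ extends to a solution in which every leaf equals $jP$ for some integer $j$ with $|j|\le A_0$.*

*(ii) If $s\notin P\Lambda$, then in every solution at most a fraction $2/K$ of the leaves lie in $P\Lambda$.*

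*Proof.* (i) Consider a test of height $\ell\ge1$ with $s=P\sigma$, where $\sigma$ is an integer and $|\sigma|\le A_\ell$. Consecutive Fibonacci numbers are coprime. Hence $\sigma=F_{\mu-1}x+F_\mu y$ for integers $x,y$ with $0\le x<F_\mu$, and

$$|y|\le A_\ell/F_\mu+F_{\mu-1}\le2F_\mu.$$

Take $z_0=Px$ and $z_1=Py$. Each $s_r/P=x+ry$ is an integer of absolute value at most $3R_\ell F_\mu$. By (1), this is at most $A_{\ell-1}$. The claim follows by induction.

(ii) Consider a test of height $\ell$, with $1\le\ell\le H$. Suppose that $s_r,s_{r'}\in P\Lambda$ for two distinct indices in $\{1,\dots,R_\ell\}$. The integer $r-r'$ is invertible in $\Lambda$. By (2), we get $z_1\in P\Lambda$, then $z_0\in P\Lambda$, and then $s\in P\Lambda$.

Thus, if $s\notin P\Lambda$, at most one of $s_1,\dots,s_{R_\ell}$ lies in $P\Lambda$. Their tests all have the same number of leaves. By induction on the height, the fraction of leaves in $P\Lambda$ is at most $\sum_{\ell=1}^H1/R_\ell<2/K$. ∎

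The bound $A_0$ is an absolute constant. The test therefore reduces divisibility of a number with $2^H$ bits to comparisons with a constant number of values at each leaf.

### 4.2. Hard systems of treewidth three

We use the following theorem of Håstad (2001). Given a CNF formula with three distinct variables in each clause, it is NP-hard to distinguish two cases:

- *Yes:* the formula is satisfiable.
- *No:* every assignment satisfies at most a fraction $8/9$ of the clauses.

Let the formula have $\nu$ variables and $m$ clauses. By adding unused variables, we may assume that $m\le\nu$ and that $\nu$ is large.

**Proposition 2.** *There is an absolute constant $\gamma>1$ with the following property. Given such a formula and an integer $d\ge1$, one can construct, in time $\nu^{O(d\log\log\nu)}$, a system $\mathcal S$ and a number $V>0$ such that*

$$\operatorname{val}(\mathcal S)\le V\ \text{ in the Yes case},\qquad\operatorname{val}(\mathcal S)\ge\gamma^dV\ \text{ in the No case}.$$

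*Proof.* We first treat $d=1$.

*Construction.* Put $H=\lceil2\log\nu\rceil$, so that $R_H=O(\log^2\nu)$. Choose distinct primes $P_1,\dots,P_\nu$ in $(R_H,\nu^2]$. Their product is at most $\nu^{2\nu}\le2^{\nu^2}\le A_H$.

Start with variables $s$ and $\lambda$, and the bag $\{s\}$. For an existing variable $u$ and an integer $c$, a chain of $|c|$ equations of the form $t+\lambda=t'$ defines a variable equal to $u+c\lambda$. Its bags $\{t,t'\}$ form a path, which we join to a bag containing $u$.

For each clause, and each of the seven assignments of its variables that satisfy it, proceed as follows:

1. Let $P$ be the product of the three primes of the clause. Let $c\in\{0,\dots,P-1\}$ be congruent, modulo each of these primes, to the assigned truth value 0 or 1.
2. Create $s-c\lambda$ and attach a test of height $H$ to it.
3. For each leaf $u$ of this test and each integer $j$ with $|j|\le A_0$, create $u-jP\lambda$ and declare it an output.

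Finally, add $\lambda$ to every bag. Each bag now has at most four variables, so we obtain a system $\mathcal S_1$.

Each test has $\Theta=K^H(H!)^2=\nu^{O(\log\log\nu)}$ leaves, and every chain has length polynomial in $\nu$. Hence $\mathcal S_1$ has size $\nu^{O(\log\log\nu)}$. Its number of outputs is

$$E=7m\Theta(2A_0+1).$$

Fix $\lambda=1$. A leaf has exactly one zero output if it equals $jP$ for an integer $j$ with $|j|\le A_0$. Otherwise it has none.

*Yes case.* By the Chinese remainder theorem, there is an integer $s\in[0,\prod_iP_i)$ whose residues form a satisfying assignment. For each clause, one of its seven tests has $s-c\in P\mathbb Z$ and $|s-c|\le A_H$. Solve that test as in Proposition 1(i), and solve the other tests arbitrarily. This gives at least $m\Theta$ zero outputs, so

$$\operatorname{val}(\mathcal S_1)\le V_1:=E-m\Theta.$$

*No case.* Take any solution. Call a test *passed* if $s-c\in P\Lambda$. Declare Boolean variable $i$ true exactly when $s-1\in P_i\Lambda$.

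Since $P_i>R_H$, we have $1\notin P_i\Lambda$. Hence $s$ and $s-1$ cannot both lie in $P_i\Lambda$. It follows that the local assignment of a passed test agrees with the assignment just defined. At most one test per clause is therefore passed, and only if that clause is satisfied. So at most $8m/9$ tests are passed.

By Proposition 1(ii), the number of zero outputs is at most

$$\tfrac89m\Theta+7m\Theta\cdot\tfrac2K=\tfrac{17}{18}m\Theta.$$

Therefore

$$\operatorname{val}(\mathcal S_1)\ge V_1+\frac{m\Theta}{18}\ge\gamma V_1,\qquad\gamma=1+\frac1{126(2A_0+1)}.$$

*Amplification.* Define $\mathcal S_{d+1}$ from $\mathcal S_d$ as follows. For each output $o$ of $\mathcal S_d$, attach a fresh copy of $\mathcal S_1$ whose input is $o$. Join one bag of the copy containing $o$ to one bag of $\mathcal S_d$ containing $o$. The outputs of $\mathcal S_{d+1}$ are those of the copies. No bag grows.

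If $o=0$, its copy has the all-zero solution. If $o\ne0$, the least number of nonzero outputs in its copy is $\operatorname{val}(\mathcal S_1)$. Hence $\operatorname{val}(\mathcal S_d)=\operatorname{val}(\mathcal S_1)^d$. The size of $\mathcal S_d$ is $\nu^{O(d\log\log\nu)}$. Take $\mathcal S=\mathcal S_d$ and $V=V_1^d$. ∎

**Remark 2.** Suppose $\mathcal S$ has $E$ outputs. List each of its equations and the equation $\lambda=1$ exactly $E+1$ times, and list $o=0$ once for each output. The least number of violated equations in this list is $\operatorname{val}(\mathcal S)$. With the choices of $d$ made in Section 4.6, both lower bounds of Theorem 1 thus hold for minimizing the number of violated real linear equations. This is so even when all coefficients are $0$ or $\pm1$ and the graph joining variables of a common equation has treewidth at most three.

### 4.3. From equations to shortages

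Fix a system $\mathcal S$ with $E$ outputs. Both production planning reductions use the following preparations.

*Checks.* A *check* is a weighted inequality

$$\sum_{v\in U}\sigma_vv\ge c,\qquad\sigma_v\in\{-1,1\},\quad c\in\{-1,0,1\},\tag{3}$$

where $U$ is a nonempty subset of a bag. Replace each equation of $\mathcal S$, and the equation $\lambda=1$, by two opposite checks of weight $E+1$. For each output $o$, add the checks $o\ge0$ and $-o\ge0$ with weight 1. The least total weight of failed checks, over all real assignments, is $\operatorname{val}(\mathcal S)$.

*Bounded values.* An optimal assignment solves a linear system with coefficients $0,\pm1$, formed by the equations, $\lambda=1$, and $o=0$ for its zero outputs. Every solution of that linear system is also optimal. By Cramer's rule, one of them lies in $[-M,M]$ in every coordinate, where $M$ is the factorial of the number of variables.

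*Degrees and colors.* Assign each check to a bag containing its variables. Replace each bag by a path of copies, so that every bag has at most three neighbors and checks in total. Root the tree. Going down from the root, color the variables with $\kappa(v)\in\{1,2,3,4\}$ so that the variables of each bag have distinct colors.

*Forbidden quantities.* All unit costs will be $0$ or $\Omega$, and $b^{1e}_n=b^{2e}_n=0$ throughout. Thus (A.2) and (A.3) hold. A quantity of unit cost $\Omega$ is *forbidden*, and a plan is *clean* if all its forbidden quantities are zero. Set

$$\Omega=2^Q\Big(1+\sum_{i,n}f^i_n\Big)\Big/\min_n\pi_n.$$

This number has polynomial encoding length. If a clean plan exists, the optimal plan of Remark 1 is clean, since any positive forbidden quantity in it would cost more than all setups together. It therefore suffices to study clean plans.

All tanks have capacity $2M$. Demands and setup costs not mentioned below are zero.

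### 4.4. Deterministic tree-shaped parks

**Proposition 3.** *From a system $\mathcal S$, one can construct in polynomial time an instance of class (a), satisfying (A.1)–(A.6), with $\mathrm{OPT}=\operatorname{val}(\mathcal S)$.*

*Proof.* Color $\kappa$ uses periods $4\kappa-3,\dots,4\kappa$. Define the instance as follows.

(S.1) Each bag has a supplier, whose production is forbidden in even periods. For each $\kappa$, it has demand $2M$ in period $4\kappa$, and its product stock is forbidden in that period.

(S.2) Each edge of the bag tree has a receiver, linked to the suppliers of its two bags. Its production is forbidden in odd periods, and its stock is forbidden in each period $4\kappa$. It has demand $2M$ in period $4\kappa$ if the two bags share a variable of color $\kappa$.

(S.3) Each check (3) has a receiver, linked to the supplier of its bag, with demand $|U|M+c$ in period 16. For each $v\in U$, it may produce in period $4\kappa(v)-2$ if $\sigma_v=1$, and in period $4\kappa(v)$ if $\sigma_v=-1$. It may also produce in period 1, at a setup cost equal to the weight of the check. Its other production is forbidden.

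(S.4) On each link, purchases are forbidden in even periods, tank stock is forbidden in periods $2,4,\dots,14$, and disposal is forbidden in periods $3,5,\dots,15$.

Nothing else is forbidden. The park is a tree with $\Delta=3$.

Purchases are forbidden only when the supplier's production is forbidden, which gives (A.4). Disposal is forbidden only when the receiver's production is forbidden, which gives (A.5). Both sides of (A.6) equal $7\Omega$.

In a clean plan, the supplier of bag $\beta$ produces

$$M+\xi_{\beta\kappa}\ \text{ in period }4\kappa-3,\qquad M-\xi_{\beta\kappa}\ \text{ in period }4\kappa-1,$$

for some $\xi_{\beta\kappa}\in[-M,M]$. Tanks are empty after every even period. A linked receiver can therefore produce at most $M+\xi_{\beta\kappa}$ in period $4\kappa-2$, and at most $M-\xi_{\beta\kappa}$ in period $4\kappa$. Conversely, the link can supply any amounts within these limits, by storing the by-product for one period and then disposing of the surplus.

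Suppose that adjacent bags $\beta,\beta'$ share a variable of color $\kappa$. Their common receiver can meet its demand in period $4\kappa$ if and only if

$$\big(M+\min\{\xi_{\beta\kappa},\xi_{\beta'\kappa}\}\big)+\big(M-\max\{\xi_{\beta\kappa},\xi_{\beta'\kappa}\}\big)\ge2M.$$

This is equivalent to $\xi_{\beta\kappa}=\xi_{\beta'\kappa}$. The bags containing a variable are connected, so every clean plan defines one value $\xi_v$ for each variable $v$.

Without its paid setup, the receiver of a check can produce any total amount up to

$$\sum_{v\in U}(M+\sigma_v\xi_v),\tag{4}$$

and no more. It can thus avoid the setup exactly when the check holds. Hence every clean plan costs at least $\operatorname{val}(\mathcal S)$.

Conversely, take an optimal assignment in $[-M,M]$, and use its values for the $\xi_{\beta\kappa}$, with 0 for unused colors. Let the receiver of each failed check produce its whole demand in period 1 from purchased material. This gives a clean plan of cost $\operatorname{val}(\mathcal S)$. ∎

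### 4.5. Five units under uncertainty

In the second reduction, one production decision is recorded twice: in the product stock and in the tank. The tank can later deliver $M+\xi$. Filling the product stock up to $2M$ generates the complementary amount $M-\xi$.

**Proposition 4.** *From a system $\mathcal S$, one can construct in polynomial time an instance of class (b), satisfying (A.1)–(A.6), with $\mathrm{OPT}=\operatorname{val}(\mathcal S)$.*

*Proof.* There is one supplier per color, linked to the single receiver. By default, all production is forbidden and nothing else is. For a set $C$ of colors, define three short paths of scenario nodes:

- $\mathrm{Fill}(C)$ has one node. The suppliers in $C$ may produce and have demand $2M$. Their product stock is forbidden.
- $\mathrm{Empty}(C)$ has two nodes. On the links in $C$, disposal is forbidden at the first node and tank stock is forbidden at the second.
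- $\mathrm{Load}(C)$ has one node, at which the suppliers in $C$ may produce.

Let $C_\beta$ be the set of colors of the variables of $\beta$ that are absent from its parent bag. At the root, all variables count as absent. Replace $\beta$ by the path

$$\mathrm{Fill}(C_\beta),\ \mathrm{Empty}(C_\beta),\ \mathrm{Load}(C_\beta).$$

The paths of its child bags branch from the last node of this path. So does one path for each check of $\beta$, defined as follows:

1. Apply $\mathrm{Empty}(C^-)$ and then $\mathrm{Fill}(C^-)$, where $C^-=\{\kappa(v):v\in U,\ \sigma_v=-1\}$.
2. For each $v\in U$, add a node at which the receiver may produce and purchases on link $\kappa(v)$ are forbidden.
3. Add a node at which the receiver has demand $|U|M+c$ and may produce with a paid setup.

Pad the scenarios to equal length with default nodes, and make them equally likely. Set each paid setup cost so that its probability-weighted value is the weight of its check.

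Assumptions (A.4) and (A.5) hold as in Proposition 3. The two nodes of each Empty path contribute equally to the two sides of (A.6). Disposal is free at the last node of every scenario, so (A.1) can be met at no cost.

Consider a clean plan and the highest bag containing $v$. Before the Load node of that bag, supplier $\kappa(v)$ has no product stock and an empty tank. Write its production at the Load node as $M+\xi_v$. At the end of the path of every bag containing $v$, its product stock is still $M+\xi_v$, and its tank holds at most this amount.

Now consider a check involving $v$. If $\sigma_v=1$, the tank holds at most $M+\xi_v$ after step 1. If $\sigma_v=-1$, step 1 empties the tank and then forces production of $M-\xi_v$. In both cases, the tank holds at most $M+\sigma_v\xi_v$.

The receiver starts the check path without stock. Its production in step 2 is at most (4). It must therefore pay the setup if the check fails. Hence every clean plan costs at least $\operatorname{val}(\mathcal S)$.

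Conversely, take an optimal assignment in $[-M,M]$ and produce $M+\xi_v$ at the Load nodes. Dispose of by-product only where a tank must be emptied. No tank exceeds $2M$. At the node of $v$ in step 2, the receiver can produce $M+\sigma_v\xi_v$ by using tank $\kappa(v)$ and purchasing its other materials for free. It then pays only for failed checks. This clean plan costs $\operatorname{val}(\mathcal S)$. ∎

### 4.6. Proof of Theorem 1

Combine Proposition 2 with Proposition 3 or 4. The resulting instance has length $N\le\nu^{O(d\log\log\nu)}$. Its optimum is at most $V$ in the Yes case and at least $\gamma^dV$ in the No case.

For (i), choose a constant $d$ such that $\gamma^d$ exceeds the proposed ratio. The algorithm would distinguish the two cases in time $\nu^{O(\log\log\nu)}$.

For (ii), choose $d=\lceil(\log\nu)^{2/\varepsilon}\rceil$. For large $\nu$, we have $\log N\le d(\log\nu)^2\le d^{1+\varepsilon}$, and so

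$$(\log N)^{1-\varepsilon}\le d^{1-\varepsilon^2}<d\log\gamma.$$

The algorithm would distinguish the two cases in quasi-polynomial time. ∎

## 5. Solution method for unstorable by-products

Throughout this section, all $B_e=0$ and (A.4)–(A.5) hold. The cost at a node then depends only on the lots and product stocks at that node.

### 5.1. Stability of the exchange cost

For a vector $X$ of lots, let $C_n(X)$ be the least total cost of setups, production, exchange, disposal and purchase at node $n$. It is easy to compute, since the cost of link $(i,j)$ is affine in $W\in[0,\min\{X^i,X^j\}]$.

**Proposition 5.** *If $0\le\eta\le1$ and $(1-\eta)X\le X'\le(1+\eta)X$, then*

$$C_n(X')\le\big(1+(2\Delta+1)\eta\big)\,C_n(X).$$

*Proof.* No new setup is needed. On link $(i,j)$, take the optimal quantities $W,L,Z$ for $X$, and use $W'=(1-\eta)W$ for $X'$. The new disposal and purchase are nonnegative and satisfy

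$$L'\le(1+\eta)L+2\eta W,\qquad Z'\le(1+\eta)Z+2\eta W.$$

By (A.4) and (A.5),

$$(g+q)W\le p^iX^i+p^jX^j+2bW.\tag{5}$$

The new cost of the link is therefore at most

$$(1+\eta)(gL+qZ)+(1+3\eta)bW+2\eta(p^iX^i+p^jX^j).$$

Production costs grow by a factor of at most $1+\eta$, and each unit lies on at most $\Delta$ links. Summing gives the claim. ∎

### 5.2. Dynamic programming on intervals

Rounding the lots is not enough, because the accumulated errors may cause shortages or expensive stock. We therefore keep an interval for each cumulative production and choose the exact lots afterwards.

*Proof of Theorem 2(i).* Put $\theta=1/\lceil12\Delta/\varepsilon\rceil$, and define

$$\mathcal G=\{j2^s\theta/T:\ j,s\in\mathbb Z,\ 0\le j\le4T/\theta,\ |s|\le Q\}.$$

This grid has the following property, as one sees by choosing $s$ with $2^s\le\rho<2^{s+1}$:

(G) If $\rho=0$ or $2^{-Q}\le\rho\le2^Q$, every closed interval of length $\theta\rho/T$ in $[0,2\rho]$ meets $\mathcal G$.

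We describe the states for one unit and omit its index. Let $D_n$ be its cumulative demand from the root to $n$. Its *anchors* are 0 and all the $D_n$. Let $\Gamma$ consist of the anchors plus or minus an element of $\mathcal G$.

A *labeling* gives each unit, at each node $n$, a nominal lot $x_n\in\mathcal G$ and two numbers $l_n,u_n\in\Gamma$ such that

$$D_n\le l_n\le u_n,\qquad l_n-l_{a(n)}\le(1+2\theta)x_n,\qquad u_n-u_{a(n)}\ge(1-2\theta)x_n.\tag{6}$$

We set $l=u=0$ before the root. With $\mathbf x_n$ denoting the vector of nominal lots, the cost of the labeling is

$$\sum_n\pi_n\Big[C_n(\mathbf x_n)+\sum_ih^i_n(u^i_n-D^i_n)\Big].$$

There are $(N/\varepsilon)^{O(k)}$ joint labels per node, and (6) relates a node only to its parent. Dynamic programming from the leaves thus finds a cheapest labeling in time $(N/\varepsilon)^{O(k)}$.

*From a labeling to a plan.* For each unit, choose cumulative productions $S_n\in[l_n,u_n]$ from the root down. Suppose that $S_{a(n)}\in[l_{a(n)},u_{a(n)}]$. By (6), the interval

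$$\big[S_{a(n)}+(1-2\theta)x_n,\ S_{a(n)}+(1+2\theta)x_n\big]$$

meets $[l_n,u_n]$. Choose $S_n$ in the intersection. The stock lies in $[0,u_n-D_n]$, so all demands are met. By Proposition 5, the plan costs at most $1+2(2\Delta+1)\theta\le1+\varepsilon/2$ times the labeling.

*From an optimal plan to a labeling.* Take the optimal plan of Remark 1, with cumulative productions $S_n$. Let $\rho_n$ be the distance from $S_n$ to the nearest anchor, with $S=\rho=0$ before the root. Then

$$\rho_n\le I_n,\qquad|\rho_n-\rho_{a(n)}|\le X_n.\tag{7}$$

Both $\rho_n$ and $X_n$ are zero or lie in $[2^{-Q},2^Q]$. For a node $n$ in period $t$, put $\tau=(t-1)\theta/T$ and $\tau'=t\theta/T$. Apply (G) to $X_n$, and to distances from the nearest anchor. It lets us choose $x_n\in\mathcal G$ and $l_n,u_n\in\Gamma$ with

$$X_n\le x_n\le(1+\theta)X_n,\qquad S_n-l_n\in[\tau\rho_n,\tau'\rho_n],\qquad u_n-S_n\in[\tau\rho_n,\tau'\rho_n].$$

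The endpoints chosen at the parent are within $\tau\rho_{a(n)}$ of $S_{a(n)}$. By (7),

$$l_n-l_{a(n)}\le X_n-\tau(\rho_n-\rho_{a(n)})\le(1+\theta)X_n\le(1+2\theta)x_n,$$

$$u_n-u_{a(n)}\ge X_n+\tau(\rho_n-\rho_{a(n)})\ge(1-\theta)X_n\ge(1-2\theta)x_n.$$

Also, $l_n\ge S_n-I_n=D_n$ and $u_n-D_n\le(1+\theta)I_n$. Hence (6) holds. By Proposition 5, this labeling costs at most $(1+\varepsilon/4)\mathrm{OPT}$.

The plan obtained from a cheapest labeling therefore costs at most $(1+\varepsilon/2)(1+\varepsilon/4)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

### 5.3. Decomposition of tree-shaped parks

*Proof of Theorem 2(ii).* To *close* a link means to set its exchange to zero at every node. Take an optimal plan and keep its lots. By (5), closing $e=(i,j)$ increases the cost by at most

$$\omega_e=\sum_n\pi_n\big(p^i_nX^i_n+p^j_nX^j_n+b^e_nW^e_n\big),\qquad\text{where}\quad\sum_e\omega_e\le\Delta\,\mathrm{OPT}.\tag{8}$$

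Root the park and put $r=\lceil3\Delta/\varepsilon\rceil$. Divide the links into $r$ classes according to their depth modulo $r$. By (8), closing one of these classes raises the optimum by at most $(\varepsilon/3)\mathrm{OPT}$.

Once a class is closed, the problem separates into parks of at most $(\Delta+1)^r$ units. Each closed link adds $g^e_n$ to its supplier's unit production cost and $q^e_n$ to its receiver's. These increases preserve (A.4) and (A.5).

Apply part (i) to each component with accuracy $\varepsilon/3$. Do this for all $r$ classes and return the cheapest plan. Its cost is at most $(1+\varepsilon/3)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. The running time is polynomial for fixed $\Delta$ and $\varepsilon$. ∎

## 6. Managerial implications

Suzanne et al. (2021) ask how much the sharing of information is worth. In the model of Section 3, the worst-case answer depends on storability.

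*Unstorable by-products.* Inequality (8) holds in every park. The best plan without any exchange therefore costs at most $\Delta+1$ times the centralized optimum. In a tree, a plan within $1+\varepsilon$ of that optimum needs detailed data to be pooled only inside groups whose size depends on $\Delta$ and $\varepsilon$. A coordinator needs only the groups' total costs to choose among the $r$ partitions.

*Storable by-products.* Under the complexity assumption of Theorem 1(i), no polynomial collaboration policy has a constant guarantee on either class, even with full information. This covers Lagrangian heuristics as well as sequential policies.

The difference comes from the timing in (A.4) and (A.5). These assumptions compare the penalty for a mismatch with production costs in the same period. Without storage, exchanged material is produced in that period, so those costs are actually paid. With storage, it can be produced when production is cheap and used when a shortage is expensive.

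## 7. Conclusion and perspectives

Under the cost assumptions of Suzanne et al. (2021), the two classes of Theorem 1 have approximation schemes when by-products are unstorable. When by-products can be stored, they admit no constant ratio unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. In the deterministic construction, storage for a single period is enough.

These are asymptotic, worst-case results. The schemes have large exponents, and the lower bound uses exponentially large numbers and strongly varying costs. It is therefore compatible with the good empirical performance of Lagrangian decomposition. Theorem 1 does not cover stationary costs or the original pair of units.

Two questions remain: **(i)** can the five units of Theorem 1(b) be reduced to two, and **(ii)** can the complexity assumption be weakened to $\mathrm P\ne\mathrm{NP}$? A test of polynomial size with the properties of Proposition 1 would settle the second question for constant ratios.
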